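\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Stationary points of composite problems\\ with an inexact oracle of degree $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With an inexact first-order $(\delta,L)$-oracle of degree $q$, the proximal gradient method makes the gradient mapping of a nonconvex composite problem small at a dimension-free rate. We ask whether the same oracle allows any method to find an approximate stationary point, i.e., a point at which the oracle vector and a subgradient of the convex term nearly cancel. We determine the best accuracy that deterministic methods can guarantee in $\R^n$ with a bounded number of oracle calls. It is infinite for $q<1$, exactly $\sqrt n\,\delta$ for $q=1$, and zero for $q>1$. The upper bound comes from a method that uses only function values and whose complexity bound does not depend on the convex term. This bound is exponential in $n$. We show that this is unavoidable, even for randomized methods that receive exact gradients of a concave function and only have to get near an approximate stationary point.
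\end{abstract}

\section{Introduction}
First-order methods for nonconvex problems are expected to return points that almost satisfy the optimality conditions. Their analysis usually bounds the length of a step, and a continuity argument then turns a short step into approximate stationarity. When the gradient is replaced by an inexact oracle, this second argument may no longer be available. We study this issue for the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x):=F(x)+h(x),
\end{equation}
where $h$ is a known proper closed convex function and $f$ is bounded from below.

Inexact oracles for such problems go back to \cite{DGN,Dvu}. Nabou, Glineur and Necoara \cite{NGN} introduced the oracle of degree $q\in[0,2)$, later extended to inexact models in \cite{Alk}. It returns the exact value $F(y)$ and a vector $g(y)$ such that
\begin{equation}\label{eq:oracle}
F(x)\le F(y)+\langle g(y),x-y\rangle+\frac L2\|x-y\|^2+\delta\|x-y\|^q\qquad\forall x,y\in\dom h.
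\end{equation}
They analyze the inexact proximal gradient method (I-PGM), $x_{k+1}=\mathrm{prox}_{\alpha_kh}(x_k-\alpha_kg(x_k))$, through its gradient mapping
\[
(x_k-x_{k+1})/\alpha_k=g(x_k)+p_{k+1},\qquad p_{k+1}\in\partial h(x_{k+1}).
\]
By \cite[Corollary 1]{NGN}, the norm of this vector can be brought down to a level of order $\delta^{1/(2-q)}$ for $q<1$, arbitrarily close to $\delta$ for $q=1$, and arbitrarily close to zero for $q>1$. The number of iterations does not depend on $n$. However, the gradient mapping combines information from two different points, whereas stationarity is measured by the residual
\[
\res(x):=\dist\big(0,\,g(x)+\partial h(x)\big).
\]
In \cite[Theorem 3]{NGN}, a small gradient mapping is shown to give approximate stationarity in two examples, where the gradient of $F$ is Lipschitz or H\"older continuous. This leaves a natural question: does \eqref{eq:oracle} alone allow some method to find a point with small residual, and how does the answer depend on $q$?

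The existing results cover two extreme situations. If $\nabla F$ is Lipschitz, the deterministic first-order complexity of reaching $\res(x)\le\eps$ is of order $\eps^{-2}$ \cite{HMT}. For differences of convex functions, \cite{AKZ} bounds the residual when one of the two terms has a Lipschitz gradient and uses another criterion otherwise; see also \cite[Remark 4.1]{LZY}. On the other hand, if the whole objective is a Lipschitz black box, no bounded number of calls produces a small subgradient \cite{ZLJ}. Getting near a point with a small subgradient then takes exponentially many calls \cite{KS}. Related hardness results hold for regular functions and certain differences of convex functions \cite{TS}, and for deterministic methods seeking Goldstein stationary points \cite{DY}. In these lower bounds the convex nonsmooth part of the objective is hidden in the oracle. They do not settle our question, since here $h$ is known and the convexity of $F$ is limited by \eqref{eq:oracle}.

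In this paper we answer the question. Let $\eps_*$ be the infimum of the residuals that deterministic methods can guarantee with a bounded number of calls (see Definition~\ref{def:att}). For $\delta>0$ we prove that
\begin{equation}\label{eq:main}
\eps_*=\begin{cases}+\infty,&0\le q<1,\\ \sqrt n\,\delta,&q=1,\\ 0,&1<q<2.\end{cases}
\end{equation}
Thus $q=1$ is a threshold, and at this degree the residual is worse than the gradient mapping by the factor $\sqrt n$. The upper bound (Theorem~\ref{th:upper}) holds uniformly in $h$ and requires no continuity of $g$. It does not follow from a grid search, because the points with small residual may fill an arbitrarily small part of the domain. The matching lower bound (Theorem~\ref{th:floor}) holds already for exact gradients on a box. We also show that above the threshold the cost is necessarily exponential in $n$. If $G$ bounds the oracle vectors and $\eps/G$ is small, every randomized method needs $(G/\eps)^{\Omega(n)}$ calls, even when $\delta=L=0$ (Theorem~\ref{th:cost}).

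\section{Notations and preliminaries}
We use the Euclidean norm, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. For a function $H$, a unit vector $u$ and $r>0$, we write
\[
D_rH(x;u):=\frac{H(x+ru)-H(x)}{r}.
\]
Let $H:\R^k\to\R$ be convex. Then $D_rH(x;u)$ is nondecreasing in $r$. Its limit $H'(x;u)$ as $r\to0$ is the support function of $\partial H(x)$, and $D_rH(x;u)+D_sH(x;-u)\ge0$ for all $r,s>0$. We need three more classical facts.
\begin{itemize}
\item[(P1)] For $\sigma>0$, the set $\partial_\sigma H(x)=\{y: H(x+v)\ge H(x)+\langle y,v\rangle-\sigma\ \forall v\}$ is compact and convex. Its support function at a unit vector $u$ is $\inf_{t>0}[D_tH(x;u)+\sigma/t]$ \cite[Chapter XI]{HUL}.
\item[(P2)] A convex body $C\subset\R^k$ with centroid at the origin satisfies $-C\subset kC$ \cite{Sch}. Hence a compact convex set of width at least $w>0$ in every direction contains a ball of radius $w/(k+1)$.
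\item[(P3)] If $S\subset\R^k$ lies in a ball of radius $r\ge\sigma$, then $S$ has a $\sigma$-net with at most $(3r/\sigma)^k$ points. Here a $\sigma$-net is a subset of $S$ that comes within distance $\sigma$ of every point of $S$.
\end{itemize}

\section{Stationarity under an inexact oracle of degree $q$}
In this section we make the question precise and illustrate it on examples. The parameters $n\ge1$, $q\in[0,2)$ and $\delta,L\ge0$ are fixed. For $G,\Delta>0$, the class $\mathcal P(G,\Delta)$ consists of the problems \eqref{eq:prob} for which $Q:=\dom h$ is closed, together with an oracle \eqref{eq:oracle} and a point $x_0\in Q$ satisfying
\[
\|g(x)\|\le G\quad\forall x\in Q,\qquad f(x_0)-\inf f\le\Delta.
\]
We use the information model of \cite{NY}. A method knows $h$, $x_0$ and all the parameters. It calls the oracle at points of $Q$ and then outputs a point $\bar x\in Q$. Only oracle calls are counted, so computations involving $h$ are free. If $F$ is continuously differentiable and $g=\nabla F$, as in all our lower bounds, then $\res(x)=\dist(0,\partial f(x))$.

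\begin{definition}\label{def:att}
An accuracy $\eps>0$ is \emph{attainable} if, for all $G,\Delta>0$, there exist an integer $N$ and a deterministic method that makes at most $N$ calls and achieves $\res(\bar x)\le\eps$ on every problem in $\mathcal P(G,\Delta)$. We denote by $\eps_*$ the infimum of the attainable accuracies, with $\inf\emptyset=+\infty$.
\end{definition}

\begin{example}(Cases where the gradient mapping suffices).
If $h=0$, the norm of the gradient mapping equals $\res(x_k)$. If $g$ is within $\delta$ of an $L$-Lipschitz gradient, then
\[
\res(x_{k+1})\le\|g(x_k)+p_{k+1}\|+L\|x_{k+1}-x_k\|+2\delta.
\]
In both cases the bounds of \cite{NGN} control the residual, with no dependence on $n$.
\end{example}

\begin{example}(One-sided smoothness).
A concave function with its supergradients satisfies \eqref{eq:oracle} with $\delta=L=0$. A minimum of finitely many $L$-smooth functions satisfies it with $q=1$, if $g$ is within $\delta$ of the gradient of an active function. In neither case do the parameters provide a modulus of continuity for $g$.
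\end{example}

\begin{example}(A box with unequal sides).\label{ex:box}
Let $q\le1$ and $a,d>0$. Let $h$ be the indicator of $\prod_{i=1}^n[0,d_i]$, where $d_i=2^{-i}d$, and let $F(x)=a\sum_i(x_i-d_i/2)^2/d_i$. For $x,y$ in the box, $r=\|x-y\|$ is at most $d$, and
\[
F(x)-F(y)-\langle\nabla F(y),x-y\rangle\le a\sum_i\min\{r^2/d_i,\,d_i\}\le4ar\le4ad^{1-q}r^q.
\]
Thus $\nabla F$ satisfies \eqref{eq:oracle} for $a=\delta d^{q-1}/4$. Run I-PGM from the origin with a constant step $\alpha$. If $d$ is small, it jumps between two opposite vertices. Its gradient mapping has norm at most $d/\alpha$, but the residual of every iterate is $\sqrt n\,\delta d^{q-1}/4$.
\end{example}

\begin{remark}
Letting $d\to0$ in Example~\ref{ex:box} suggests the first two cases of \eqref{eq:main}. Of course, another method would solve this quadratic problem at once. Section~\ref{sec:lower} gives instances on which all methods fail.
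\end{remark}

\section{Slicing method}\label{sec:upper}
We now construct a method that reaches the accuracy in \eqref{eq:main}. It rests on the following observation. Suppose that $q=1$, that $h$ is almost affine on a short segment through $x$, and that $f$ is not noticeably smaller at the ends of the segment than at $x$. Then \eqref{eq:oracle} bounds the component of $g(x)+\partial h(x)$ along the segment by about $\delta$. The same bound holds at all points whose distance to $x$ is small compared with the segment. We may therefore freeze this direction and continue in a small disc orthogonal to it. After at most $n$ such steps, all components are controlled.

Grids of function values were used to localize stationary points of smooth functions in \cite{Vav,BM}. The difficulty here is that the relevant lengths depend on $h$ and have no lower bound. We use the fact that a convex function is almost conical around a given point at all but a bounded number of scales. This principle is familiar from quantitative stratification \cite{CN}.

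\subsection{One reduction step}
In this subsection $1\le k\le n$, $0<\eta\le1/(100n)$, and $H:\R^k\to\R$ is convex and $1$-Lipschitz. We first show that $H$ has an almost affine direction at every point away from a finite set.

\begin{lemma}\label{lem:anchor}
There is a set $Z\subset\R^k$ with $0\in Z$ and $|Z|\le\eta^{-2k}$ that has the following property. If $r>0$ and $\dist(x,Z)>4nr$, then
\[
D_rH(x;u)+D_rH(x;-u)\le\eta\quad\text{for some unit vector }u.
\]
\end{lemma}
\begin{proof}
Let $b=\eta/(4n)$ and let $Y$ be a $b$-net of $B(0,1)$. For each $y\in Y$ such that $H-\langle y,\cdot\rangle$ has a minimizer, put one minimizer in $Z$. Add the origin. Then $|Z|\le1+(12n/\eta)^k\le\eta^{-2k}$.

Suppose that $D_rH(x;u)+D_rH(x;-u)>\eta$ for all unit $u$. By (P1), the width of $C=\partial_{\eta r}H(x)$ in the direction $u$ is
\[
\inf_{t,s>0}\Big[D_tH(x;u)+D_sH(x;-u)+\frac{\eta r}t+\frac{\eta r}s\Big].
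\]
If $\min\{t,s\}\le r$, the bracket is at least $\eta$ because its first two terms have a nonnegative sum. If $t,s\ge r$, it is at least $\eta$ by monotonicity. By (P2), $C$ contains a ball of radius $\eta/(k+1)\ge2b$. Since $C\subset B(0,1)$, there is $y\in Y$ with $B(y,b)\subset C$. This means that
\[
H(x+v)-\langle y,v\rangle\ge H(x)+b\|v\|-\eta r\qquad\forall v.
\]
So $H-\langle y,\cdot\rangle$ has minimizers, and all of them are within $\eta r/b=4nr$ of $x$. Hence $\dist(x,Z)\le4nr$.
\end{proof}

The next lemma is the reduction step. In its first case the search can stop. In its second case one direction is frozen and the search continues in a disc.

\begin{lemma}\label{lem:step}
For every $R>0$ there is a set $X\subset B(0,R)$ with $|X|\le\eta^{-20k}$, constructed from $H$, with the following property. Let $\Psi:\R^k\to\R$ be $1$-Lipschitz and satisfy
\begin{equation}\label{eq:trap}
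\Psi(x)>\Psi(0)\quad\text{whenever}\quad R/10<\|x\|\le R.
\end{equation}
If $c$ minimizes $\Psi$ over $X$, then $\|c\|\le R/10$ and one of the following holds.
\begin{itemize}
\item[(a)] There is $r\in(0,R]$ such that, for all unit vectors $u$,
\[
D_r\Psi(c;u)\ge-\eta,\qquad D_rH(c;u)\le H'(c;u)+3\eta.
\]
\item[(b)] There are a unit vector $u$, radii $r_+,r_-\in(0,R]$ and $0<s\le\eta\min\{r_+,r_-\}$ such that
\begin{gather}
D_{r_\pm}\Psi(c;\pm u)\ge-\eta,\qquad D_{r_+}H(c;u)+D_{r_-}H(c;-u)\le6\eta,\label{eq:flat}\\
\Psi(c+v)\ge\Psi(c)-\eta s/10\qquad\text{for all }v\perp u\text{ with }\|v\|\le s.\label{eq:disc}
\end{gather}
\end{itemize}
The case that applies, as well as $u$ and $s$, can be found from $H$, $R$ and $c$ alone.
\end{lemma}
\begin{proof}
\emph{Construction of $X$.} Take $Z$ from Lemma~\ref{lem:anchor} and write $\rho(x)=\dist(x,Z)$. Let $W$ be an $\eta$-net of the unit sphere. For $z\in Z$ and $w\in W$, the function $t\mapsto D_tH(z;w)$ is continuous and nondecreasing on $(0,R]$, with values in $[-1,1]$. For each multiple of $\eta$ that it attains, select one $t$ at which it does so. Let $T\subset(0,R]$ consist of all the selected numbers, of $R$, and of those distances between distinct points of $Z$ that do not exceed $R$. Then
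\[
|T|\le|Z|(3/\eta)^{k+1}+|Z|^2+1\le\eta^{-5k}.
\]
If $0<t<t'\le R$ and $(t,t')\cap T=\emptyset$, no multiple of $\eta$ lies strictly between $D_tH(z;w)$ and $D_{t'}H(z;w)$. Approximating a unit vector $u$ by some $w\in W$, we get for such $t,t'$:
\begin{equation}\label{eq:cone}
D_{t'}H(z;u)-D_tH(z;u)\le3\eta\qquad\forall z\in Z,\ \|u\|=1.
\end{equation}
Put $\theta=\eta^4$ and
\[
K=\{x\in B(0,R):\ \rho(x)=0\ \text{ or }\ \theta\tau\le\rho(x)\le\tau/\theta\text{ for some }\tau\in T\}.
\]
Let $X$ consist of $Z\cap B(0,R)$ and, for each $(z,\tau)\in Z\times T$, of a $\theta^2\tau$-net of the set
\[
\{x\in B(0,R):\ \theta\tau\le\rho(x)=\|x-z\|\le\tau/\theta\}.
\]
Then $0\in X\subset K$ and $|X|\le|Z|(1+|T|(3\theta^{-3})^k)\le\eta^{-20k}$. Since $\Psi(c)\le\Psi(0)$, condition \eqref{eq:trap} gives $\|c\|\le R/10$. Every $x\in K$ is within $\theta\rho(x)$ of $X$, so
\begin{equation}\label{eq:min}
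\Psi(x)\ge\Psi(c)-\theta\rho(x)\qquad\forall x\in K.
\end{equation}
Let $t=\rho(c)\le R/10$. We distinguish three cases.

\emph{Case 1: $t=0$.} Take $r=\frac12\min T$. All other points of $Z$ are at distance at least $2r$ from $c$. For a unit vector $u$ we therefore have $\rho(c+ru)=r$ and $c+ru\in K$. The first inequality in (a) follows from \eqref{eq:min}. The second follows from \eqref{eq:cone}, by letting the smaller radius tend to zero.

\emph{Case 2: $t>0$ and $T$ meets $[2\theta t,\,t/(2\theta)]$.} On $B(c,t/2)$ we have $t/2\le\rho\le2t$. This ball is therefore contained in $K$, and $\Psi\ge\Psi(c)-2\theta t$ on it. Take $r_+=r_-=t/(5n)$ and $s=\eta^2t$, and let $u$ be given by Lemma~\ref{lem:anchor} at $c$ with $r=r_+$. Then \eqref{eq:flat} holds because $10n\theta\le\eta$, and \eqref{eq:disc} holds because $2\theta t=2\eta^2s$.

\emph{Case 3: $t>0$ and $T$ does not meet $[2\theta t,\,t/(2\theta)]$.} Let $\tau$ be the smallest element of $T$ larger than $t$, so that $t/(2\theta)<\tau\le R$. Let $z\in Z$ satisfy $\|c-z\|=t$. Since $\|z\|\le R/5$, we have $B(z,\tau/2)\subset B(0,R)$. By the definition of $T$, each point of $Z$ is either within $2\theta t$ of $z$ or at distance at least $\tau$ from it. Hence
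\begin{equation}\label{eq:radial}
\|x-z\|-2\theta t\le\rho(x)\le\|x-z\|\qquad\forall x\in B(z,\tau/2).
\end{equation}
Take $u=(c-z)/t$, $r_-=t$, $r_+=\tau/2-t\ge\tau/4$ and $s=\eta^2t$. The point $c-r_-u=z$ lies in $K$. So does $c+r_+u=z+\tau u/2$, at which $\tau/4\le\rho\le\tau/2$. By \eqref{eq:min}, $D_{r_\pm}\Psi(c;\pm u)\ge-2\theta$. Further, by \eqref{eq:cone},
\[
D_{r_+}H(c;u)+D_{r_-}H(c;-u)=\frac{\tau}{2r_+}\big(D_{\tau/2}H(z;u)-D_tH(z;u)\big)\le6\eta.
\]
This proves \eqref{eq:flat}.

Finally, let $x=c+v$ with $v\perp u$ and $\|v\|\le s$. Then $t\le\|x-z\|\le t+\theta t/2$. On the ray from $z$ through $x$, \eqref{eq:radial} gives $\rho\le t$ at distance $t$ from $z$, and $\rho\ge t$ at distance $t+2\theta t$. So this ray contains a point $x'$ with $\rho(x')=t$ and $\|x'-x\|\le2\theta t$. As $c\in K$ and $\rho(x')=\rho(c)$, we have $x'\in K$. By \eqref{eq:min},
\[
\Psi(x)\ge\Psi(c)-3\theta t=\Psi(c)-3\eta^2s,
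\]
which proves \eqref{eq:disc}.
\end{proof}

\subsection{Complexity analysis}
Let $q\in[1,2)$, and fix $R>0$ and $\eps\in(0,G)$. We set
\[
\lambda=\frac{LR}2+\delta R^{q-1},\qquad\Lambda=G+\lambda,\qquad M=10\sqrt n\,\Lambda,\qquad\eta=\frac{\eps}{140\,n^2\Lambda}.
\]
For $\|x-y\|\le R$, the last two terms in \eqref{eq:oracle} add up to at most $\lambda\|x-y\|$. Subdividing segments, we see that $F$ is $\Lambda$-Lipschitz on $Q$. Let $P$ be the projection onto $Q$, and define on $\R^n$:
\[
\hat F(z)=F(Pz)-\Lambda\dist(z,Q),\qquad\hat h(z)=\inf_x\big\{h(x)+3\sqrt n\,\Lambda\|x-z\|\big\}.
\]
The function $\hat F$ is $2\Lambda$-Lipschitz and equals $F$ on $Q$. It follows that $\hat F+\hat h\ge\inf f$. In particular $\hat h$ is finite, convex and $3\sqrt n\,\Lambda$-Lipschitz, and $\hat h\le h$. For $x\in Q$ we have $\|Pz-x\|\le\|z-x\|$ and $\langle g(x),Pz-z\rangle\le\Lambda\dist(z,Q)$. Therefore \eqref{eq:oracle} gives
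\begin{equation}\label{eq:ext}
\hat F(z)\le\hat F(x)+\langle g(x),z-x\rangle+\lambda\|z-x\|\qquad\forall x\in Q,\ z\in B(x,R).
\end{equation}
The method works with the $\frac12$-Lipschitz functions $H=\hat h/M$ and $\Phi=(\hat F+\hat h)/M$. One value of $\Phi$ costs one oracle call. The distance penalties in Step 3 are those of Ekeland's principle \cite{Eke}.

\medskip
\noindent\textbf{Algorithm 1} (Slicing method)
\begin{enumerate}
\item Set $c=x_0$. Evaluate $\Phi$ at $c$ and on an $(\eta R/20)$-net of $B(c,R)$. If some value is at most $\Phi(c)-\eta R/20$, move $c$ to that point and repeat.
\item Set $c_0=c$, $s_0=R$, $V_0=\R^n$ and $\Psi_0=\Phi$.
\item[] For $j=1,\dots,n$ do:
\item Put $\Psi_j=\Psi_{j-1}+\eta\|\cdot-c_{j-1}\|$. Form the set $X$ of Lemma~\ref{lem:step} for the restriction of $H$ to $c_{j-1}+V_{j-1}$, with origin $c_{j-1}$ and radius $s_{j-1}$. Let $c_j$ minimize $\Psi_j$ over $X$.
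\item In case (a), stop. In case (b), take $u_j=u$, $s_j=s$ and $V_j=V_{j-1}\cap u_j^\perp$.
\item[] Output the last point $c_j$ as $\bar x$.
\end{enumerate}

\begin{theorem}\label{th:upper}
Let $q\in[1,2)$, $R>0$ and $0<\eps<G$. On every problem in $\mathcal P(G,\Delta)$, Algorithm 1 outputs a point $\bar x\in Q$ with
\[
\res(\bar x)\le\sqrt n\Big(\frac{LR}2+\delta R^{q-1}\Big)+\eps.
\]
It uses only values of $F$, and their number is at most
\[
\Big(1+\frac{\Delta}{\eps R}\Big)\Big(\frac{140\,n^2(G+\lambda)}{\eps}\Big)^{21n}.
\]
\end{theorem}
\begin{proof}
\emph{The algorithm is well defined.} Each $\Psi_j-\Phi$ is $n\eta$-Lipschitz, so $\Psi_j$ is $1$-Lipschitz. Whenever $s_j$ is defined, we have
\[
\Psi_j\ge\Psi_j(c_j)-\eta s_j/10\quad\text{on }(c_j+V_j)\cap B(c_j,s_j).
\]
For $j=0$ this follows from the stopping rule of Step 1, and for $j\ge1$ it is \eqref{eq:disc}. After the penalty is added, it gives \eqref{eq:trap} for $\Psi_{j+1}$. Hence Lemma~\ref{lem:step} applies at every iteration.

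\emph{Number of calls.} We have $\Phi(x_0)-\inf\Phi\le\Delta/M$. Step 1 thus has at most
\[
1+\frac{20\Delta}{M\eta R}=1+\frac{280\,n^{3/2}\Delta}{\eps R}
\]
rounds, each with at most $1+(60/\eta)^n$ calls. The loop makes at most $n\eta^{-20n}$ calls. Since $\eta\le1/(140n^2)$, the total is at most $(1+\Delta/(\eps R))\eta^{-21n}$.

\emph{An estimate at $\bar x$.} Suppose that $w\in\R^n$ and $\mu\ge0$ satisfy
\begin{equation}\label{eq:model}
\hat F(z)\le\hat F(\bar x)+\langle w,z-\bar x\rangle+\mu\|z-\bar x\|\qquad\forall z\in B(\bar x,R).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\dist(0,\,w+\partial\hat h(\bar x))\le\sqrt n\,\mu+\eps.
\end{equation}
Put $\mu'=\mu+14n\eta M=\mu+\eps/\sqrt n$. Consider an iteration $j$ in which case (b) occurred, with radii $r_\pm$. Since $\|c_{i+1}-c_i\|\le s_i/10$ and $s_{i+1}\le\eta s_i$, we have $\|\bar x-c_j\|\le s_j\le\eta r_\pm$. Replacing $c_j$ by $\bar x$ thus changes each quotient in \eqref{eq:flat} by at most $2\eta$, and we obtain
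\[
D_{r_\pm}\Phi(\bar x;\pm u_j)\ge-(n+3)\eta,\qquad D_{r_+}H(\bar x;u_j)+D_{r_-}H(\bar x;-u_j)\le10\eta.
\]
Let $p\in\partial\hat h(\bar x)$. As $D_{r_\mp}\hat h(\bar x;\mp u_j)\ge\mp\langle p,u_j\rangle$, the second inequality gives
\[
D_{r_\pm}\hat h(\bar x;\pm u_j)\le\pm\langle p,u_j\rangle+10\eta M.
\]
Combining this with the first inequality and \eqref{eq:model}, we get
\[
-(n+3)\eta M\le\pm\langle w+p,u_j\rangle+\mu+10\eta M.
\]
Therefore
\begin{equation}\label{eq:comp}
|\langle w+p,u_j\rangle|\le\mu'\qquad\text{for every }p\in\partial\hat h(\bar x).
\end{equation}
If case (b) occurred $n$ times, the vectors $u_j$ form an orthonormal basis and \eqref{eq:claim} follows.

Otherwise the algorithm stopped in case (a) at some iteration $j\le n$, with $\bar x=c_j$. For every unit vector $u\in V_{j-1}$, case (a) and \eqref{eq:model} give
\[
\langle w,u\rangle+\hat h'(\bar x;u)\ge-\mu-(n+4)\eta M\ge-\mu'.
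\]
The left side is the support function of the projection of $w+\partial\hat h(\bar x)$ onto $V_{j-1}$. By separation, there is $p\in\partial\hat h(\bar x)$ such that the projection of $w+p$ onto $V_{j-1}$ has norm at most $\mu'$. Together with \eqref{eq:comp} for $u_1,\dots,u_{j-1}$, this yields $\|w+p\|\le\sqrt j\,\mu'$. So \eqref{eq:claim} holds in both cases.

\emph{Return to the original problem.} The pair $(w,\mu)=(0,2\Lambda)$ satisfies \eqref{eq:model}. Hence some $p\in\partial\hat h(\bar x)$ has $\|p\|\le2\sqrt n\,\Lambda+\eps<3\sqrt n\,\Lambda$. Since $h\ge\hat h$, we have for all $x$:
\[
h(x)+3\sqrt n\,\Lambda\|x-\bar x\|\ge\hat h(\bar x)+\big(3\sqrt n\,\Lambda-\|p\|\big)\|x-\bar x\|.
\]
Every minimizing sequence in the definition of $\hat h(\bar x)$ therefore converges to $\bar x$. As $h$ is closed, $h(\bar x)=\hat h(\bar x)$. It follows that $\bar x\in Q$ and $\partial\hat h(\bar x)\subset\partial h(\bar x)$. By \eqref{eq:ext}, we can now apply \eqref{eq:claim} with $(w,\mu)=(g(\bar x),\lambda)$. This gives $\res(\bar x)\le\sqrt n\,\lambda+\eps$.
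\end{proof}

\begin{remark}
The algorithm never reads $g$. Its guarantee therefore holds at once for all oracles of $F$ with the given parameters. It relies on the exact function values that distinguish the oracle of \cite{NGN} from those of \cite{DGN,Dvu}.
\end{remark}

\section{Lower bounds}\label{sec:lower}
In this section we show that the accuracy in Theorem~\ref{th:upper} cannot be improved as $R,\eps\to0$, and that an exponential number of calls is necessary.

\subsection{Attainable accuracy}
We use separable functions on a box whose sides are of widely different lengths. In each coordinate the stationary points are hidden at a small scale, as in \cite{ZLJ,KS}. The point is that all $n$ coordinates contribute to the residual, while essentially only one contributes to the error in \eqref{eq:oracle}. For a differentiable function $\varphi$, write
\[
E_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle.
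\]

\begin{lemma}\label{lem:sum}
Let $\xi\in(0,1)$, $b,\kappa\ge1$ and $a,d>0$, and put $d_i=(\xi^2/\kappa)^{i-1}d$. Let $\varphi_1,\dots,\varphi_n\in C^\infty(\R)$ satisfy $|E_{\varphi_i}(s,t)|\le b|s-t|$ and $|\varphi_i''|\le\kappa$. Then $F(x)=a\sum_id_i\varphi_i(x_i/d_i)$ satisfies
\[
|E_F(x,y)|\le ab(1+n\xi)\|x-y\|\qquad\forall x,y\in\textstyle\prod_i[0,d_i].
\]
\end{lemma}
\begin{proof}
Let $r=\|x-y\|$. The $i$-th term of $E_F(x,y)$ is at most $ab|x_i-y_i|$ in absolute value. It is at most $a\xi r$ if $|x_i-y_i|\le\xi d_i/\kappa$. If this condition holds for all $i$, we are done. Otherwise let $i$ be the first index that violates it. The earlier terms are at most $a\xi r$, the $i$-th is at most $abr$, and each later one is at most $abd_{i+1}=ab\xi^2d_i/\kappa\le ab\xi r$.
\end{proof}

\begin{theorem}\label{th:floor}
Let $q\in[0,1]$, $\delta,\Delta>0$ and $N\ge1$. Let $\eps>0$ be arbitrary if $q<1$, and let $0<\eps<\sqrt n\,\delta$ if $q=1$. There is a box, with indicator $h$, for which the following holds. For every deterministic method making at most $N$ calls, there is $F\in C^\infty(\R^n)$ such that the problem with $g=\nabla F$ and $x_0=0$ belongs to $\mathcal P(2\eps,\Delta)$, and the output satisfies $\res(\bar x)=\eps$.

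For randomized methods the same conclusion holds with probability at least $9/10$, provided that $\eps<\sqrt n\,\delta/2$ when $q=1$.
\end{theorem}
\begin{proof}
We treat the output as call number $N+1$. We take $F$ and the box as in Lemma~\ref{lem:sum}, with $a=\eps/\sqrt n$. The functions $\varphi_i$ will satisfy
\begin{equation}\label{eq:slopes}
|\varphi_i'|\le2,\qquad\varphi_i'(0)=-1,\qquad\varphi_i'(1)=1,\qquad|\varphi_i'(\bar x_i/d_i)|=1.
\end{equation}
Then $\|\nabla F\|\le2\eps$. Because of the signs at the endpoints, the normal cone of the box cannot reduce any component of $\nabla F(\bar x)$. Hence $\res(\bar x)=\sqrt n\,a=\eps$.

We will have $b=1+\xi$ in the deterministic case and $b=2+\xi$ in the randomized case. The constant $\kappa$ will depend only on $n$, $N$ and $\xi$, so the box is fixed in advance. If $q=1$, choose $\xi$ so small that $ab(1+n\xi)\le\delta$. If $q<1$, take any $\xi\in(0,1)$ and choose $d$ so small that $ab(1+n\xi)(\sqrt n\,d)^{1-q}\le\delta$. In both cases \eqref{eq:oracle} holds. Decreasing $d$ if necessary, we also have $f(0)-\inf f\le2\eps\sqrt n\,d\le\Delta$. It remains to construct the $\varphi_i$.

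\emph{Deterministic methods.} Fix $\psi\in C^\infty(\R)$ with compact support such that $\psi(t)=t$ on $[-1,1]$, $|\psi|\le2$ and $-\xi\le\psi'\le1$. Choose $C\ge4/\xi$ such that $[-C,C]$ contains its support.

In each coordinate, an adversary keeps a set of centers and two numbers $\alpha<\beta$. Initially the centers are $0$ and $1$, $\beta=1$, and $\alpha=\alpha_0:=(3C)^{-2^{N+1}}$. The center $0$ has the sign $\sigma_0=-1$, and every other center $c$ has the sign $\sigma_c=1$. When $x$ is queried, let $t=x_i/d_i$ and $\gamma=\sqrt{\alpha\beta}$.
\begin{itemize}
\item If $t$ is within $\gamma$ of a center $c$, replace $\alpha$ by $\gamma$.
\item Otherwise, add the center $c=t$ and replace $\beta$ by $\gamma$.
\end{itemize}
In both cases the adversary declares $\varphi_i(t)=\sigma_c(t-c)$ and $\varphi_i'(t)=\sigma_c$.

At all times the centers are at least $\beta$ apart, and every past query is within $\alpha$ of its center. Each call replaces $\beta/\alpha$ by its square root, so $\beta\ge3C\alpha$ at the end. With the final value of $\alpha$, put
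\[
\varphi_i(t)=\alpha\sum_c\sigma_c\,\psi\big((t-c)/\alpha\big).
\]
The supports of the summands are at least $C\alpha$ apart. So $\varphi_i$ agrees with all the answers and satisfies \eqref{eq:slopes}. Moreover, $|\varphi_i''|\le\kappa:=1+\max|\psi''|/\alpha_0$.

If $|s-t|<C\alpha$, the interval between $s$ and $t$ meets at most one support, so $\varphi_i'$ varies on it by at most $1+\xi$. If $|s-t|\ge C\alpha$, then $|E_{\varphi_i}(s,t)|\le4\alpha+|s-t|$. In both cases $|E_{\varphi_i}(s,t)|\le(1+\xi)|s-t|$, as required.

\emph{Randomized methods.} Fix $\chi\in C^\infty(\R)$ and $C>1$ such that $\chi(t)=-t$ for $t\le1$, $\chi(t)=t$ for $t\ge C$, and $-1\le\chi'\le1+\xi$. Let $m=10n2^{n(N+1)}$. Draw $\tau_1,\dots,\tau_n$ independently and uniformly from $\{C^{-1},\dots,C^{-m}\}$, and put $\varphi_i(t)=\tau_i\chi(t/\tau_i)$. Then we can take $b=2+\xi$ and $\kappa=1+C^m\max|\chi''|$. Outside the window $(\tau_i,C\tau_i)\subset(0,1)$ we have $(\varphi_i(t),\varphi_i'(t))=\pm(t,1)$.

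Fix the random seed of the method. As long as no coordinate $x_i/d_i$ of a query falls in its window, each call has $2^n$ possible answers. The resulting decision tree contains at most $2^{n(N+1)}$ points, and these do not depend on the $\tau_i$. The $m$ possible windows are disjoint. Hence, with probability at least $1-n2^{n(N+1)}/m=9/10$, no coordinate of any of these points falls in its window. In that event the run stays in the tree and \eqref{eq:slopes} holds. Averaging over the seed, we find one choice of $\tau_1,\dots,\tau_n$ with the stated property.
\end{proof}

\begin{corollary}\label{cor:main}
For all $n\ge1$, $\delta>0$ and $L\ge0$, the accuracy $\eps_*$ is given by \eqref{eq:main}.
\end{corollary}
\begin{proof}
Theorem~\ref{th:floor} gives the lower bounds. For $q\ge1$, let $R$ and $\eps$ tend to zero in Theorem~\ref{th:upper}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:sum} bounds $|E_F|$. Therefore \eqref{eq:main} does not change if we require exact gradients and a two-sided version of \eqref{eq:oracle}. For $q=1$, randomization can lower the threshold by at most a factor of two. We do not know its exact value for randomized methods.
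\end{remark}

\subsection{Number of oracle calls}
We now take $F$ concave, so that \eqref{eq:oracle} holds for all $\delta$, $L$ and $q$. As in \cite{KS}, descent directions are hidden in narrow cones, outside of which the function looks like a norm. Since $h$ is known, the method can query its kinks directly, and a single hidden direction would be revealed there. We therefore use a long chain of directions at geometrically growing scales, each of which reveals only the next one. The probabilistic argument for such chains is standard, see e.g.\ \cite{CDHS}.

\begin{theorem}\label{th:cost}
Let $n\ge4$, $G,R>0$ and $0<\eps\le2^{-13}G$, and put
\[
m=\left\lfloor\Big(\frac{G}{2^{13}\eps}\Big)^{(\lfloor n/2\rfloor-1)/8}\right\rfloor.
\]
There is a convex Lipschitz function $h:\R^n\to\R$ with the following property. For every randomized method making at most $N\le m/4-1$ calls, there is a concave $F\in C^\infty(\R^n)$ such that:
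\begin{enumerate}
\item the problem with $g=\nabla F$ and $x_0=0$ belongs to $\mathcal P(G,GR)$, and the set $S=\{x:\dist(0,\partial f(x))\le\eps\}$ lies in $B(0,R)$;
\item with probability at least $1/2$, the output satisfies $\dist(\bar x,S)\ge(\eps/G)^{1/4}R$.
\end{enumerate}
\end{theorem}
\begin{proof}
After scaling $f$, we may assume that $G=2$. Write $\eps=\beta^2/16$, so that $\beta\le1/16$, and let $n_0=\lfloor n/2\rfloor$.

\emph{The function $h$.} Split $x=(x',x'')\in\R^{n_0}\times\R^{n-n_0}$ into two blocks. We use the norm $\nu(x)=\|x'\|+\|x''\|$ and its dual $\nu_*(p)=\max\{\|p'\|,\|p''\|\}$. By a volume comparison, the unit ball of $\R^{n_0-1}$ contains at least $(4\sqrt\beta)^{-(n_0-1)}\ge m^2$ points $w$ at mutual distance at least $4\sqrt\beta$. Lift them to the unit vectors $(w,\sqrt{1-\|w\|^2})$ in each block. We obtain disjoint sets $U_1,\dots,U_m$ of $m$ unit vectors each, where $U_k$ lies in the first block for odd $k$ and in the second for even $k$. Their union $U$ satisfies
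\[
\langle u,v\rangle\le1-8\beta\qquad\text{for distinct }u,v\in U.
\]
Put $r_0=0$ and $r_k=(\eps/2)^{m-k}R$ for $1\le k\le m$. Define
\[
\phi(p)=\max\Big\{0,\ \max_{k,\ u\in U_k}r_k(\langle p,u\rangle-1)\Big\},\qquad
h(x)=\max_{\nu_*(p)\le1+2\beta}\{\langle p,x\rangle-\phi(p)\}.
\]
By conjugacy,
\begin{equation}\label{eq:conj}
p\in\partial h(x),\quad\nu_*(p)<1+2\beta\quad\Longrightarrow\quad x\in\partial\phi(p)\subset B(0,R).
\end{equation}

\emph{The hidden chain.} Choose $u_k\in U_k$ for $1\le k\le m$, and set $u_0=0$ and $z_k=r_ku_k$. Let $\Gamma$ be the maximum of the following convex pieces:
\begin{align*}
\ell_*(x)&=(1-\beta)\nu(x)-\beta r_1/4,\\
\ell_k(x)&=\big\langle(1+\beta)u_k+(1+2\eps)u_{k+1},\,x\big\rangle-\beta r_k/2,\qquad0\le k<m.
\end{align*}
There is no piece $\ell_m$, and references to it below are to be ignored. Every subgradient $w$ of a piece has $\nu_*(w)\le1+\beta$, so all pieces are $2$-Lipschitz. Consecutive vectors of the chain lie in different blocks. Hence, for $u\in U$,
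\begin{equation}\label{eq:other}
\langle w,u\rangle\le1-\beta,\quad\text{unless the piece is }\ell_k\text{ and }u\in\{u_k,u_{k+1}\}.
\end{equation}
We record which pieces can be active, that is, equal to $\Gamma$.
\begin{itemize}
\item[(i)] At $z_k$, for $0\le k<m$, only $\ell_k$ is active.
\item[(ii)] On the segment $[z_{k-1},z_k]$, only $\ell_{k-1}$ and $\ell_k$ can be active.
\item[(iii)] Let $k\ge1$, $t\ge0$ and $\|x-tu_k\|\le r_{k-1}$. If $t\ge r_k/4$, only $\ell_{k-1}$ and $\ell_k$ can be active at $x$. If $t<r_k/4$, then $\ell_k$ is not active at $x$.
\end{itemize}
Indeed, at the origin $\ell_0=0$ and all other pieces are negative. At $tu_k$, with $k\ge1$ and $t\ge0$, we have
\[
\ell_{k-1}=(1+2\eps)t-\beta r_{k-1}/2,\qquad\ell_k=(1+\beta)t-\beta r_k/2,
\]
and all the remaining pieces are at most $(1-\beta)t$. Taking $t=r_k$ gives (i). It also shows that the affine function $\ell_{k-1}$ exceeds the remaining pieces at both $z_{k-1}$ and $z_k$, which gives (ii) by convexity. In each case of (iii), $\ell_{k-1}(x)$ exceeds the excluded pieces by at least $\beta r_k/4-5r_{k-1}>0$.

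\emph{Location of the stationary points.} We claim that
\begin{equation}\label{eq:only}
y\in\partial\Gamma(x),\quad p\in\partial h(x),\quad\|y-p\|\le\eps\quad\Longrightarrow\quad x=z_m.
\end{equation}
Here $y$ is a convex combination of subgradients of active pieces, so \eqref{eq:conj} applies. By \eqref{eq:other}, $\langle p,u\rangle<1$ for every $u\in U$ outside the chain. Therefore $x=\sum_{j=0}^m\pi_jz_j$, where $\pi$ is a probability vector supported on the maximizers of
\[
v_j=r_j(\langle p,u_j\rangle-1),\qquad0\le j\le m.
\]
Note that $v_0=0$ and $v_j\le r_j$. If $\langle y,u_j\rangle\ge1+2\eps$, then $v_j\ge\eps r_j>r_{j-1}$. Thus
\begin{equation}\label{eq:push}
\langle y,u_j\rangle\ge1+2\eps\quad\Longrightarrow\quad\pi_0=\dots=\pi_{j-1}=0.
\end{equation}

Let $k$ be the largest index with $\pi_k>0$. We first show that $x=z_k$, which is clear for $k=0$. For $k\ge1$ it suffices to show that only $\ell_{k-1}$ and $\ell_k$ can be active at $x$, since then $\langle y,u_k\rangle\ge1+2\eps$ and \eqref{eq:push} applies. For $k=1$ this is (ii). For $\pi_k\ge1/4$ it is (iii), with $t=\pi_kr_k$.

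In the remaining case, $k\ge2$ and $\ell_k$ is not active. Let $\tau$ be the weight of $\nabla\ell_{k-1}$ in $y$. From $v_k\ge0$ and \eqref{eq:other} we get
\[
1-\eps\le\langle y,u_k\rangle\le1+2\eps-(1-\tau)\beta,
\]
so $1-\tau\le3\beta/16$. It follows that
\[
\langle y,u_{k-1}\rangle\ge(1+\beta)(2\tau-1)\ge(1+\beta)(1-3\beta/8)\ge1+2\eps.
\]
By \eqref{eq:push}, $x\in[z_{k-1},z_k]$, and (ii) applies.

Hence $x=z_k$ in all cases. If $k<m$, then (i) gives $\langle y,u_{k+1}\rangle=1+2\eps$, and \eqref{eq:push} contradicts $\pi_k>0$. This proves \eqref{eq:only}.

\emph{The function $F$.} Let $-F$ be the convolution of $\Gamma$ with a smooth probability density supported in $B(0,\mu)$, where $\mu<\beta r_1/32$. Then $F$ is smooth and concave, and $\nu_*(\nabla F)\le1+\beta$, so $\|\nabla F\|\le2$. By \eqref{eq:conj}, $S\subset B(0,R)$. Further, $h(0)=0$ and $h(x)\ge(1+2\beta)\nu(x)-2\beta R$, so $f(0)-\inf f\le2\beta R$. This proves the first statement.

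Consider a sequence $\mu\to0$ and points of the corresponding sets $S$. Along a subsequence, these points converge, together with the vectors $-\nabla F$ at them and the nearest subgradients of $h$. Since $-F\to\Gamma$ uniformly, the limits satisfy the hypothesis of \eqref{eq:only}. So the limit point is $z_m$. As there are finitely many chains, we can fix one $\mu$ for which
\begin{equation}\label{eq:near}
S\subset B(z_m,\sqrt\beta R/2)\qquad\text{for every choice of the chain.}
\end{equation}

\emph{Information.} For $u\in U$, let $x^u$ be the block of $x$ in which $u$ lies. Say that $x$ \emph{hits} $u$ if $\langle u,x\rangle>(1-2\beta)\|x^u\|$. Distinct $u,v\in U$ satisfy $\|u+v\|\le2-4\beta$, so a point hits at most one vector in each block. Suppose that $k\ge1$ and that $x$ hits neither $u_k$ nor $u_{k+1}$. Since $(1+\beta)(1-2\beta)\le1-\beta$, we have $\ell_k(x)\le\ell_*(x)-\beta r_1/4$, and thus $\ell_k<\ell_*$ on $B(x,2\mu)$. Deleting such pieces does not change $F$ near $x$.

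Draw the $u_k\in U_k$ independently and uniformly, and fix the random seed of the method. Count the output as query $N+1$. Consider the modified run in which call $i$ is answered using only $\ell_*,\ell_0,\dots,\ell_{i-1}$. Its $i$-th query depends only on $u_1,\dots,u_{i-1}$. It therefore hits one of $u_i,\dots,u_m$ with probability at most $2/m$. With probability at least $1-2(N+1)/m\ge1/2$, this happens for no $i\le N+1$. In that event the modified run coincides with the true run, and $\bar x$ does not hit $u_m$. Then
\[
\|\bar x-z_m\|^2\ge\min_{t\ge0}\big\{t^2-2(1-2\beta)Rt+R^2\big\}\ge3\beta R^2.
\]
By \eqref{eq:near}, $\dist(\bar x,S)\ge\sqrt\beta R\ge(\eps/G)^{1/4}R$. Averaging over the seed, we find one chain for which the second statement holds.
\end{proof}

\begin{remark}
Although $\phi$ has exponentially many terms, $h$ can be chosen proximally simple. By Moreau's identity, computing $\mathrm{prox}_{\alpha h}(z)$ amounts to minimizing $\phi(p)+\frac\alpha2\|p-z/\alpha\|^2$ over $\nu_*(p)\le1+2\beta$. Keep in $\phi$ only the zero term and the at most two vectors hit by $z$. This leaves a problem in at most four variables, and its solution $p$ solves the full problem. Indeed, by the optimality conditions, each block of $p$ is either a positive multiple of the same block of $z$ or hits the retained vector. So $p$ hits no discarded vector $v$, which implies $\langle p,v\rangle<1$. If the points $w$ in the proof are taken on a cubic grid of mesh $4\sqrt\beta$, the vectors hit by $z$ are found by rounding. This choice only replaces $G/\eps$ by $G/(n^2\eps)$ in the value of $m$.
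\end{remark}

Finally, we combine the two bounds on the number of calls.

\begin{corollary}
Let $1<q<2$ and $n\ge4$, and fix $\delta$, $L$, $G$ and $\Delta$. Let $N(\eps)$ be the least number of calls needed to guarantee $\res(\bar x)\le\eps$ on $\mathcal P(G,\Delta)$, either deterministically or with probability $2/3$. Then, as $\eps\to0$,
\[
N(\eps)=\Omega\big(\eps^{-(\lfloor n/2\rfloor-1)/8}\big),\qquad N(\eps)=\mathcal O\big(\eps^{-21n-q/(q-1)}\big).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:cost} with $R=\Delta/G$. Apply Theorem~\ref{th:upper} with accuracy $\eps/2$ and with $R$ a sufficiently small multiple of $\eps^{1/(q-1)}$.
\end{proof}

\begin{remark}
The exponent of $1/\eps$ is thus of order $n$ for the residual, while it is independent of $n$ for the gradient mapping. The constants multiplying $n$ in our two exponents do not match, and Algorithm 1 is not meant for practical use. Theorem~\ref{th:cost} also shows that, for $n\ge4$, no bound on the number of calls can be independent of $G$. An efficient passage from a small gradient mapping to stationarity therefore needs an assumption beyond \eqref{eq:oracle}, such as those in \cite[Theorem 3]{NGN}.
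\end{remark}

\end{document}
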